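\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Learning discrete distributions:\\ user-level privacy with heterogeneous users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every user holds $m$ samples from one common distribution, the cost of user-level differential privacy falls as $1/\sqrt m$. Real users do not share a distribution. We determine, up to logarithmic factors, how many users are needed when each has a different distribution over $k$ symbols and the goal is to learn their average to $\ell_1$ error $\alpha$ under $(\eps,\delta)$-privacy.

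We measure heterogeneity by how well subspaces of each dimension approximate the users' distributions. For every such profile, the user complexity is the cost for identical users plus an explicit term that does not depend on $m$. For example, if users are arbitrary mixtures of $K$ unknown topics, it is
\[
\tilde\Theta\Big(\frac{k}{m\alpha^2}+\frac{k}{\sqrt m\,\alpha\eps}+\frac{K}{\alpha^2}+\frac{K}{\alpha\eps}\Big).
\]
Under pure differential privacy, in contrast, two types of users already remove the whole $\sqrt m$ saving.

The upper bound comes from a polynomial-time mechanism that fits an ellipsoid to the private data and adds noise of that shape. Its guarantee holds for every dataset and every norm, even with far fewer users than dimensions. It also extends the $\sqrt m$ saving to convex empirical risk minimization with heterogeneous users.
\end{abstract}

\section{Introduction}

\subsection{User-level differential privacy}

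Call two datasets of $s$ users \emph{adjacent} if they agree except on the data of one user.

\begin{definition}[\cite{DMNS}]
An algorithm $A$ is $(\eps,\delta)$-differentially private (DP) at the user level if $\Pr[A(D)\in E]\le e^\eps\Pr[A(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. The case $\delta=0$ is called pure DP.
\end{definition}

Liu, Suresh, Yu, Kumar and Riley~\cite{LSYKR} showed that additional samples per user make this guarantee cheaper. With $m$ samples each, the number of users spent on privacy shrinks by a factor of $\sqrt m$. They assumed that all users sample from the same distribution, and left the case of different distributions open.

The assumption is what makes their argument work. Identical users have nearly equal histograms, so little noise hides any one of them. In federated learning, however, users write in different languages and about different subjects, and their histograms stay far apart however large $m$ is. We ask how much of the saving survives.

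\subsection{Learning from heterogeneous users}

Let $\Delta_k$ be the set of distributions over $k\ge2$ symbols. A \emph{population} $\Pi$ is a probability measure on $\Delta_k$. Each user $u\in[s]$ independently draws $P_u\sim\Pi$ and then $m$ i.i.d.\ samples from $P_u$. The learner sees only the samples and must estimate $\bar p=\EE_{P\sim\Pi}[P]$.

If every $P_u$ is a point mass, then $m$ samples are worth no more than one. The answer must therefore depend on how diverse the population is. We measure this by Kolmogorov widths.

\begin{definition}
A \emph{profile} is a sequence $\sigma$ with $1\ge\sigma_0\ge\sigma_1\ge\dots\ge0$. A population \emph{has profile $\sigma$} if, for every $j$, some affine subspace of $\RR^k$ of dimension at most $j$ is within Euclidean distance $\sigma_j$ of every distribution in its support.
\end{definition}

Every population has a profile. Identical users have $\sigma_0=0$, and mixtures of $K$ topics have $\sigma_{K-1}=0$. Since distances are Euclidean, users with disjoint but large vocabularies also have small widths. The subspaces are unknown to the learner. We assume no separation between types of users, no spectral gap and no lower bound on the frequency of a type.

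The \emph{user complexity} $S^*_{m,\alpha,\eps,\delta}(\sigma)$ is the least $s$ for which some $(\eps,\delta)$-DP estimator satisfies $\EE\|\hat p-\bar p\|_1\le\alpha$ on all populations with profile $\sigma$. Throughout, $\eps\le1$, and $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(k/\alpha\eps\delta)$. Running times count operations on real numbers and matrices.

\section{Previous results}

\paragraph{Identical users.} For $m=1$ the user complexity is $\Theta(k/\alpha^2+k/\alpha\eps)$ when $\delta\le\eps$~\cite{DHS,ASZ}. For general $m$ and small $\delta>0$ it is
\begin{equation}\label{eq:iid}
\tilde\Theta\Big(\frac{k}{m\alpha^2}+\frac{k}{\sqrt m\,\alpha\eps}+\frac1\eps\Big).
\end{equation}
Liu et al.~\cite{LSYKR} proved the upper bound with $\sqrt k/\eps$ as the last term. Narayanan, Mirrokni and Esfandiari~\cite{NME} improved that term and proved the lower bound for $\delta>0$. Under pure DP the last term becomes $k/\eps$~\cite{GKKMMZ}, and Kamath et al.~\cite{KMMMU} recently attained this rate in polynomial time. Ghazi et al.~\cite{GKKMMZ} also showed that a $\sqrt m$ saving holds for general statistical tasks, again for identical users.

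\paragraph{Heterogeneous users.} Levy et al.~\cite{Levy} and Kamath et al.~\cite{KMMMU} allow the users' distributions to be close to a common one in total variation. In~\cite{KMMMU}, distance $\omega$ requires $\alpha\ge C\omega$. Cummings et al.~\cite{CFMT} study heterogeneous users in one dimension.

Two standard methods apply in our model. The Laplace mechanism has privacy term $k/\alpha\eps$, whatever $m$ is. Mean estimators for points in an unknown ball~\cite{NME,FC} have privacy term $k(\sigma_0+m^{-1/2})/\alpha\eps$. The latter pay for the spread of the population in all $k$ directions, even if it spreads in only one.

\paragraph{Shaping the noise.} When the set of possible inputs is public, noise can be fitted to its geometry~\cite{HT}, in particular to its smallest enclosing ellipsoid~\cite{NTZ}. Gaussian noise with the covariance of the private data was used in~\cite{BGSUZ,BHS,KDH}, which are the closest precedents for our mechanism. They need at least as many points as dimensions, and they need concentrated data. Dagan et al.~\cite{Dagan} use fewer points, but for unknown covariance their bound still grows polynomially with the dimension. One could also release a subspace first~\cite{SS}, which requires a spectral gap.

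\section{New results}

For a profile $\sigma$, let $\beta=\min(1,\sqrt k\,\sigma_0)$, so that the support of the population has $\ell_1$ diameter at most $2\beta$. Define
\[
D_1=\min_{j\ge0}\big\{(\alpha+\beta)(j+1)+k\sigma_j\big\},\qquad
D_2=\min_{j\ge0}\big\{\beta^2j+k\sigma_j^2\big\}.
\]
Our main result gives the user complexity for every profile.

\begin{theorem}\label{thm:main}
Let $\alpha\le c$ and $0<\delta\le c(\alpha\eps/k)^2$. For every $m$ and every profile $\sigma$,
\[
S^*_{m,\alpha,\eps,\delta}(\sigma)=\tilde\Theta\Big(\frac{k}{m\alpha^2}+\frac{k}{\sqrt m\,\alpha\eps}+\frac{D_2}{\alpha^2}+\frac{D_1}{\alpha\eps}\Big).
\]
The upper bound holds for all $\delta\in(0,1)$ and is attained in polynomial time.
\end{theorem}

Thus the costs of sampling and of heterogeneity add. The following table evaluates the second cost in four cases. Its first row recovers~\eqref{eq:iid}.

\begin{center}
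\begin{tabular}{lll}
\toprule
Population & $D_1$ & $D_2$\\
\midrule
Identical users & $\alpha$ & $0$\\
Mixtures of $K$ unknown topics, $2\le K\le k$ & $\Theta(K)$ & $\Theta(K)$\\
$\sigma_j=(j+1)^{-r}$ for fixed $r>0$ & $\Theta(k^{1/(1+r)})$ & $\Theta(k^{1/(1+2r)})$\\
No restriction & $\Theta(k)$ & $\Theta(k)$\\
\bottomrule
\end{tabular}
\end{center}

In the second row our lower bounds use at most $K$ types of users. The extra cost is that of learning a distribution on $K$ symbols with one sample per user, so it is the same as if the topics were known.

For identical users, pure DP also enjoys the $\sqrt m$ saving. This fails as soon as there are two types.

\begin{theorem}\label{thm:pure}
Let $k\ge20$ and $\alpha\le1/20$. For every $m$, an $(\eps,0)$-DP estimator with expected error at most $\alpha$ on all populations supported on two distributions needs $\Omega(k/\alpha\eps)$ users.
\end{theorem}

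The mechanism behind Theorem~\ref{thm:main} does not depend on the sampling model or on the $\ell_1$ norm.

\begin{theorem}\label{thm:sum}
Let $\|\cdot\|$ be any norm on $\RR^k$. Let $\gamma=\EE\|g\|$ for a standard Gaussian vector $g$, and let $L=\lceil2\log(4s(1+\gamma)/\delta)\rceil$. Given $\gamma$, a polynomial-time $(\eps,\delta)$-DP algorithm takes vectors $y_1,\dots,y_s$ with $\|y_u\|\le1$ and $\|y_u\|_2\le1$, and outputs $Z$ with
\[
\EE\Big\|Z-\sum_uy_u\Big\|\le C\Big(\frac{L^3(1+K+\gamma\xi)}{\eps}+Lt\Big).
\]
This holds simultaneously for all $K,\xi,t$ such that all but $t$ of the vectors lie within Euclidean distance $\xi$ of some $K$-dimensional linear subspace.
\end{theorem}

\begin{corollary}\label{cor:adapt}
A single polynomial-time estimator, which is not told the profile, attains the bound of Theorem~\ref{thm:main} for all profiles with $\sigma_0\ge1/\sqrt k$.
\end{corollary}

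For smaller $\sigma_0$ our estimator takes one of the widths as a parameter. Appendix~\ref{app:ext} applies the mechanism to convex optimization. We present the lower bounds first and the algorithms afterwards.

\section{Lower bounds}

The terms of Theorem~\ref{thm:main} without $\eps$ reduce to classical estimation problems. Theorem~\ref{thm:pure} is a packing argument in the style of~\cite{HT}. For the two remaining terms we use fingerprinting~\cite{BUV,DSSUV,KLSU}, in a form that lets one source of data affect several users.

Draw $\theta$ uniformly from $[-a,a]^d$, where $a\le1/2$. Let $Q_\theta$ be the distribution on $[d]\times\{\pm1\}$ with $Q_\theta(i,x)=(1+x\theta_i)/2d$. Given $\theta$, let $B_1,\dots,B_n$ be independent batches of $b$ samples from $Q_\theta$.

\begin{lemma}\label{lem:fp}
Suppose a dataset is built from $B_1,\dots,B_n$ and independent randomness, so that changing $B_j$ changes the data of at most $c_j$ users. Let $\hat\theta\in[-a,a]^d$ be an $(\eps,\delta)$-DP function of the dataset, with $\delta\le\eps/(4\sqrt b)$. Then
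\[
\EE\|\hat\theta-\theta\|_1\ge\frac{ad}{3}-a^2\sqrt b\sum_{j=1}^n\big(e^{c_j\eps}-1\big).
\]
\end{lemma}

\begin{proof}[Proof sketch of the lower bound $D_1/\alpha\eps$]
Take $\beta=1$. Most users follow the uniform distribution. A fraction $\Theta(\alpha)$ is split among $n\approx D_1$ types, each being the empirical distribution of a batch of $b\approx(k/n)^2$ samples from $Q_\theta$. The support spans at most $n$ dimensions and lies within about $n/k$ of a line. By the definition of $D_1$, this is allowed by the profile. An accurate estimate of $\bar p$ reveals $\theta$. By Lemma~\ref{lem:fp}, that requires about $1/\eps$ users of each type, and hence about $n/\alpha\eps$ users in all.
\end{proof}

Complete proofs are in Appendix~\ref{app:lower}.

\section{Algorithms}

Suppose first that users are of two types, $P$ and $P'$. Replacing a user moves the sum of the normalized histograms by at most one multiple of $P-P'$, plus a vector of length about $1/\sqrt m$. We would like large noise along $P-P'$ and small noise elsewhere.

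There are two difficulties. The direction $P-P'$ is itself private, so the noise covariance must barely change when a user is replaced. Also, a type with few members cannot be given its own direction, and must be clipped. There may be many such types, so we cannot test that outliers are few and abort otherwise.

We handle both with a soft version of the smallest enclosing ellipsoid. Each user can push the ellipsoid outwards, but only with a small bounded force. Users well inside exert almost none, and users left outside are clipped.

\subsection{The ellipsoid mechanism}

Let $y_1,\dots,y_s\in\RR^k$ with $\|y_u\|_2\le1$. Fix a scale $\lambda\in(0,8]$ and parameters
\begin{equation}\label{eq:params}
L\ge\max\{3,\ \log_2(2s),\ \log(4/\delta),\ \log(2/\lambda)\},\qquad
\eta=\frac{c_0\eps}{L^2},\qquad \tau=\frac{L^{3/2}}{c_0\eps},
\end{equation}
where $c_0\le1/200$ is a sufficiently small absolute constant. Define
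\[
\psi(\ell)=\frac{\eta}{\ell^{-L}+\ell^{-1/L}},\qquad w(\ell)=\frac{\psi(\ell)}{\ell},
\]
with $\psi(0)=w(0)=0$. For a positive definite matrix $M$, put
\[
\ell_u=y_u^\top M^{-1}y_u,\qquad
W(M)=\lambda I+\sum_uw(\ell_u)\,y_uy_u^\top,\qquad
G(M)=M^{-1/2}W(M)M^{-1/2}-I.
\]
We call $M$ \emph{balanced} if $\|G(M)\|_F\le\eta$. Its \emph{load} and \emph{clipped sum} are
\[
\kappa=\sum_u\psi(\ell_u),\qquad \mu=\sum_u\min(1,1/\ell_u)\,y_u .
\]

The equation $M=W(M)$ defines a regularized M-estimator of scatter, in the tradition of Maronna and Tyler~\cite{Maronna,Tyler}. Such estimators are known to minimize geodesically convex potentials~\cite{Wiesel}, and we use that idea. Our choice of $\psi$ serves two purposes. Its steep rise below $\ell=1$ keeps the total weight, and hence the noise, small. Its slow rise above $\ell=1$ caps the influence of a user while keeping the potential strongly curved.

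\begin{algorithm}[ht]
\caption{Fitting the ellipsoid: Balance$(y,\lambda)$}\label{alg:bal}
\begin{algorithmic}[1]
\STATE $M\leftarrow\lambda I$.
\WHILE{$\|G(M)\|_F>\eta$}
\STATE $M\leftarrow M^{1/2}\exp\Big(\dfrac{\eta}{2eL}\cdot\dfrac{G(M)}{\|G(M)\|_F}\Big)M^{1/2}$.
\ENDWHILE
\RETURN $M$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Private sum at a fixed scale: Ellipsoid$(y,\lambda)$}\label{alg:ell}
\begin{algorithmic}[1]
\STATE $M\leftarrow\text{Balance}(y,\lambda)$. Compute its clipped sum $\mu$.
\RETURN $Z\sim\mathcal N(\mu,\tau^2M)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:bal} returns a balanced matrix after $O(sL^2/\eta)$ iterations.
\end{lemma}

The next lemma is the main step. It holds for all datasets, and its bounds involve neither the dimension nor the number of clipped users.

\begin{lemma}[Stability]\label{lem:stable}
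Let $M$ and $M'$ be balanced for adjacent datasets at the same scale, with loads $\kappa,\kappa'$ and clipped sums $\mu,\mu'$. Let $H=\log(M^{1/2}M'^{-1}M^{1/2})$. Then
\[
\|H\|_F\le44L\eta,\qquad \|M^{-1/2}(\mu-\mu')\|_2\le1500L,\qquad 1+\kappa'\le e^{47c_0\eps}(1+\kappa).
\]
\end{lemma}

\begin{theorem}\label{thm:fixed}
Algorithm~\ref{alg:ell} has the following properties.
\begin{enumerate}
\item[(a)] It is $(\eps/2,\delta)$-DP.
\item[(b)] Let $\|\cdot\|$ be any seminorm, possibly depending on the data. With $R=\max_u\|y_u\|$ and $\gamma=\EE\|g\|$,
\[
\EE\Big\|Z-\sum_uy_u\Big\|\le\frac{CL^2}{\eps}\Big(R(1+\kappa)+\gamma\sqrt\lambda\Big).
\]
\item[(c)] If all but $t$ vectors are within distance $\xi$ of a $K$-dimensional linear subspace and $\lambda\ge8\xi^2$, then $\kappa\le4K+1+6\eta t$.
\end{enumerate}
\end{theorem}

\subsection{Choosing the scale}

A larger $\lambda$ means more isotropic noise and a smaller bound on the load. Since the load is stable, the exponential mechanism can choose between scales. Algorithm~\ref{alg:adapt} does so, with $L$ as in Theorem~\ref{thm:sum}, and proves that theorem.

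\begin{algorithm}[ht]
\caption{Private sum with no tuning: AdaptiveSum$(y)$}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE $\Lambda\leftarrow\{8\cdot4^{-i}:0\le i\le\lceil\log_2(1+\gamma)\rceil\}$.
\STATE For $\lambda\in\Lambda$, let $r_\lambda=1+\gamma\sqrt\lambda+\kappa_\lambda$, where $\kappa_\lambda$ is the load of Balance$(y,\lambda)$.
\STATE Draw $\lambda\in\Lambda$ with probability proportional to $1/r_\lambda$.
\RETURN Ellipsoid$(y,\lambda)$.
\end{algorithmic}
\end{algorithm}

To learn $\bar p$, we let $y_u$ be the empirical distribution of user $u$ and project $Z/s$ onto $\Delta_k$. When $\beta<1$, clipping a user should cost only about $\beta$. We achieve this by appending a constant coordinate to each $y_u$ and dividing by its noisy sum. The proofs are in Appendix~\ref{app:alg}.

\section{Conclusion}

Under approximate DP, the $\sqrt m$ saving for learning discrete distributions survives heterogeneity, at an additive price set by the widths of the population. Under pure DP it does not survive. Our bounds match only up to logarithmic factors. We also do not know whether heterogeneity has an additive price for every statistical task, or what the optimal price is for convex optimization.

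\begin{thebibliography}{99}\small
\bibitem{ASZ} J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.
\bibitem{BGSUZ} G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
\bibitem{BHS} G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
\bibitem{BUV} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{CFMT} R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS 2022.
\bibitem{Dagan} Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024.
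\bibitem{DHS} I. Diakonikolas, M. Hardt, L. Schmidt. Differentially private learning of structured discrete distributions. NeurIPS 2015.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DRV} C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem{GKKMMZ} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500.
\bibitem{HJW} Y. Han, J. Jiao, T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. IEEE Trans. Inf. Theory, 2015.
\bibitem{HT} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
\bibitem{KLSU} G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
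\bibitem{KMMMU} G. Kamath, M. Majid, A. Moitra, A. Mouzakis, J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.
\bibitem{KDH} R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT 2023.
\bibitem{Levy} D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. arXiv:2102.11845.
\bibitem{LSYKR} Y. Liu, A. T. Suresh, F. Yu, S. Kumar, M. Riley. Learning discrete distributions: user vs item-level privacy. arXiv:2007.13660.
\bibitem{Maronna} R. Maronna. Robust M-estimators of multivariate location and scatter. Ann. Statist., 1976.
\bibitem{NME} S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. arXiv:2110.11876.
\bibitem{NTZ} A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
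\bibitem{RV} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.
\bibitem{SS} V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS 2021.
\bibitem{FC} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.
\bibitem{Tyler} D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist., 1987.
\bibitem{Wiesel} A. Wiesel. Geodesic convexity and covariance estimation. IEEE Trans. Signal Process., 2012.
\end{thebibliography}

\appendix

\section{Lower bounds}\label{app:lower}

We set $d=\lfloor k/2\rfloor$, identify $2d$ of the symbols with $[d]\times\{\pm1\}$, and write $U=Q_0$. Note that
\begin{equation}\label{eq:QU}
\|Q_\theta-U\|_2\le\|\theta\|_\infty/\sqrt{2d}\le2\|\theta\|_\infty/\sqrt k .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:fp}}

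Let $\nu_i=(a^2-\theta_i^2)/(1-\theta_i^2)\in[0,a^2]$ and
\[
T_j=\sum_{(i,x)\in B_j}\nu_i\hat\theta_i(x-\theta_i).
\]
Let $f_i(\theta)=\EE[\hat\theta_i\mid\theta]$, which is a polynomial in $\theta$. We have $\partial_i\log Q_\theta(i,x)=(x-\theta_i)/(1-\theta_i^2)$. Differentiating $f_i$ and then integrating by parts gives
\begin{equation}\label{eq:corr}
\sum_j\EE T_j=\sum_i\EE\big[(a^2-\theta_i^2)\,\partial_if_i\big]=2\,\EE\langle\theta,\hat\theta\rangle\ge\frac{2a^2d}{3}-2a\,\EE\|\hat\theta-\theta\|_1 .
\end{equation}

Define $T_j'$ like $T_j$, but with $\hat\theta$ computed after $B_j$ is replaced by a fresh batch. Given $\theta$, that estimate is independent of $B_j$. So $T_j'$ has mean zero and variance at most $a^6b$, and its positive and negative parts have the same mean, at most $a^3\sqrt b/2$. Both $T_j$ and $T_j'$ are bounded by $2a^3b$ in absolute value.

By group privacy, their laws are $(c_j\eps,\delta_j)$-indistinguishable with $\delta_j=\delta(e^{c_j\eps}-1)/\eps$. Integrating the tails of the positive and negative parts,
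\[
\EE T_j\le\big(e^{c_j\eps}-e^{-c_j\eps}\big)\frac{a^3\sqrt b}{2}+4a^3b\,\delta_j\le2a^3\sqrt b\,\big(e^{c_j\eps}-1\big).
\]
Combining this with~\eqref{eq:corr} proves the lemma.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Fix an $(\eps,\delta)$-DP estimator $\hat p$ that uses $s$ users and has expected error at most $\alpha\le1/200$ on profile $\sigma$. We bound $s$ below by each of the four terms.

\paragraph{The non-private terms.} Learning a distribution on $n\ge2$ symbols to expected $\ell_1$ error $\alpha\le c$ takes $\Omega(n/\alpha^2)$ samples~\cite{HJW}. Identical users have every profile, so $s=\Omega(k/m\alpha^2)$.

Suppose $D_2\le8\beta^2$. This includes the case $\beta<1$, where $D_2=\beta^2$. Take the two types $Q_\theta$ and $Q_{-\theta}$ with $\theta=(\beta/2,\dots,\beta/2)$. By~\eqref{eq:QU} both are within $\beta/\sqrt k\le\sigma_0$ of $U$, so any population on them has profile $\sigma$. Their $\ell_1$ distance is $\beta$, so $\hat p$ estimates their proportion to within $O(\alpha/\beta)$. Even if every user's type is revealed, this takes $\Omega(\beta^2/\alpha^2)$ users. (The claim is trivial when $\beta=O(\alpha)$.)

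Otherwise $\beta=1$ and $8<D_2\le k$. Let $j=\lfloor D_2/2\rfloor$ and $n=\lfloor j/2\rfloor\ge2$. The definition of $D_2$ gives $k\sigma_j^2\ge D_2-j\ge j$. Take $n$ types that are uniform on disjoint sets of $\lfloor k/n\rfloor$ symbols. Each has squared norm at most $2n/k\le\sigma_j^2$, and together they span at most $j$ dimensions. So any population on them has profile $\sigma$. Estimating their proportions takes $\Omega(n/\alpha^2)=\Omega(D_2/\alpha^2)$ users.

\paragraph{The term $D_1/\alpha\eps$.} Put $a_0=\alpha+\beta$ and $n=\max(1,\lfloor D_1/2a_0\rfloor)$, so that $na_0\ge D_1/4$. Since $\sigma_0\le\beta$, we have $D_1\le a_0+k\beta$ and hence $n\le k$. Set
\[
a=\max(\beta/2,\,100\alpha),\qquad \rho=\frac{100\alpha}{a},\qquad b=\Big\lceil C\Big(\frac{k}{a_0n}\Big)^2\log(2k)\Big\rceil .
\]
Then $a_0/3\le a\le100a_0$, $a\le1/2$ and $\rho\le1$. The hypothesis on $\delta$ gives $\delta\le\eps/(4\sqrt b)$.

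Draw $\theta$ and $B_1,\dots,B_n$ as in Lemma~\ref{lem:fp}, and let $P^{(j)}$ be the empirical distribution of $B_j$. The population gives mass $\rho/n$ to each $P^{(j)}$ and mass $1-\rho$ to $U$.

For the empirical distribution $y$ of $b$ samples from any $P$, we have $\EE\|y-P\|_2\le1/\sqrt b$. McDiarmid's inequality then gives
\begin{equation}\label{eq:conc}
\Pr\big[\|y-P\|_2>(1+\sqrt x)/\sqrt b\,\big]\le e^{-x}.
\end{equation}
So if $C$ is large, with probability at least $0.99$ every $P^{(j)}$ is within $a_0n/2k$ of $Q_\theta$.

We claim that on this event the population has profile $\sigma$. If $n=1$ and $\rho=1$, there is only one type and the claim is clear. In all other cases $\sigma_{n-1}\ge a_0n/2k$, for the following reasons.
\begin{itemize}
\item If $D_1\ge2a_0$, then $k\sigma_{n-1}\ge D_1-a_0n\ge a_0n$.
\item If $n=1$ and $\rho<1$, then $\beta>\alpha$, so $\sigma_0\ge\beta/\sqrt k\ge a_0/2k$.
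\end{itemize}
For dimensions $j\ge n$, use the affine hull of the support. For $1\le j<n$, use a line through $U$ and $Q_\theta$. For $j=0$, use the point $Q_\theta$. Here $U$ is in the support only if $\rho<1$, and then $a=\beta/2$ and $\|Q_\theta-U\|_2\le\sigma_0$ by~\eqref{eq:QU}. This proves the claim.

Let $\hat\theta_i$ be $d\,(\hat p(i,1)-\hat p(i,-1))/\rho$, truncated to $[-a,a]$. With $\bar P=\frac1n\sum_jP^{(j)}$,
\[
\|\hat\theta-\theta\|_1\le d\big(\|\hat p-\bar p\|_1/\rho+\|\bar P-Q_\theta\|_1\big).
\]
We have $\alpha/\rho=a/100$ and $\EE\|\bar P-Q_\theta\|_1\le\sqrt{k/nb}\le a/100$. Outside the event above, the error is at most $2ad$. Hence $\EE\|\hat\theta-\theta\|_1\le ad/6$.

The assignment of users to types is independent of $\theta$ and the batches. Type $j$ receives $c_j\sim\mathrm{Bin}(s,\rho/n)$ users. We apply Lemma~\ref{lem:fp} for each assignment and average, using $\EE e^{c_j\eps}\le e^{2\eps s\rho/n}$. This gives
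\[
n\big(e^{2\eps s\rho/n}-1\big)\ge\frac{d}{6a\sqrt b}\ge\frac{cn}{\sqrt{\log(2k)}}.
\]
Therefore
\[
s=\Omega\Big(\frac{n}{\eps\rho\sqrt{\log(2k)}}\Big)=\Omega\Big(\frac{D_1}{\alpha\eps\sqrt{\log(2k)}}\Big).
\]

\paragraph{The term $k/\sqrt m\alpha\eps$.} This is known~\cite{NME}, and it also follows from Lemma~\ref{lem:fp}. If $m>k^2/\alpha^2$, the term is at most $1/\eps\le D_1/\alpha\eps$. Otherwise let all users sample from $Q_\theta$ with $a=100\alpha$. Treat each user as a batch, so that $b=m$ and $c_j=1$, and define $\hat\theta$ as above with $\rho=1$. The lemma gives $s(e^\eps-1)\ge d/(6a\sqrt m)$.\qed

\subsection{Proof of Theorem~\ref{thm:pure}}

By the Gilbert--Varshamov bound, there are at least $e^{d/8}$ vectors $\theta\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Let $\Pi_\theta$ give mass $\rho=20\alpha$ to $Q_\theta$ and the rest to $U$. The means of these populations are at least $\rho/2=10\alpha$ apart in $\ell_1$. So the balls $E_\theta$ of radius $2\alpha$ around them are disjoint. By Markov's inequality, $\hat p\in E_\theta$ with probability at least $1/2$ under $\Pi_\theta$.

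Couple the data with a dataset in which all users follow $U$, so that only the users of type $Q_\theta$ differ. Conditioning on the set of those users and applying group privacy gives
\[
\tfrac12\le\big(1+\rho(e^\eps-1)\big)^s\Pr_U[\hat p\in E_\theta].
\]
Summing over $\theta$ yields $e^{d/8}/2\le e^{2\eps s\rho}$. Since $d\ge10$, we get $s=\Omega(k/\alpha\eps)$.\qed

\section{Analysis of the algorithms}\label{app:alg}

Zero vectors contribute nothing and are ignored. We write $w_u=w(\ell_u)$. The definition of $\psi$ gives
\begin{equation}\label{eq:psi}
\frac1L\le\frac{\ell\psi'(\ell)}{\psi(\ell)}\le L,\qquad
\frac\eta2\min(\ell^L,\ell^{1/L})\le\psi(\ell)\le\eta\min(\ell^L,\ell^{1/L}).
\end{equation}
If $M$ is balanced, then
\begin{equation}\label{eq:sandwich}
M/2\preceq W(M)\preceq2M .
\end{equation}
In particular $M\succeq\lambda I/2$. Since $2/\lambda\le e^L$, it follows that
\begin{equation}\label{eq:cap}
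\psi(y^\top M^{-1}y)\le3\eta\quad\text{for every $y$ with $\|y\|_2\le1$.}
\end{equation}

\subsection{The potential}

Let $\Psi(\ell)=\int_0^\ell w$ and
\[
F(M)=\log\det(M/\lambda)+\lambda\tr M^{-1}-k+\sum_u\Psi(y_u^\top M^{-1}y_u).
\]
Then $F\ge0$, because $\log x+1/x\ge1$ for $x>0$.

Fix a positive definite $M$ and a symmetric $H$. Let $M_t=M^{1/2}e^{-tH}M^{1/2}$ and $f(t)=F(M_t)$. With $x_u=M^{-1/2}y_u$,
\[
f(t)=\text{const}-t\tr H+\lambda\tr(M^{-1}e^{tH})+\sum_u\Psi(x_u^\top e^{tH}x_u).
\]
Write $\widetilde W=I+G(M)=\lambda M^{-1}+\sum_uw_ux_ux_u^\top$, with the weights evaluated at $M$.

\begin{lemma}\label{lem:curv}
The function $f$ is convex. Moreover $f'(0)=\tr(HG(M))$, and $|f'(t)|\le\|H\|_F\|G(M_t)\|_F$ for all $t$. If $|t|\,\|H\|_\op\le1/L$, then
\[
\frac{1}{eL}\tr(H^2\widetilde W)\le f''(t)\le eL\tr(H^2\widetilde W).
\]
\end{lemma}

\begin{proof}
Let $A_t=e^{tH/2}M^{-1/2}$. Differentiation gives $f'(t)=\tr\big(H(A_tW(M_t)A_t^\top-I)\big)$. Since $A_t^\top A_t=M_t^{-1}$, the matrix $A_t$ is an orthogonal matrix times $M_t^{-1/2}$. So $A_tW(M_t)A_t^\top-I$ has the same Frobenius norm as $G(M_t)$. This proves both claims on $f'$.

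Fix a user. Let $\ell(t)=x_u^\top e^{tH}x_u$ and $q=\ell\psi'(\ell)/\psi(\ell)\in[1/L,L]$. Then
\[
\frac{d^2}{dt^2}\Psi(\ell(t))=w(\ell)\Big(\ddot\ell+(q-1)\frac{\dot\ell^{\,2}}{\ell}\Big).
\]
By Cauchy--Schwarz, $0\le\dot\ell^{\,2}/\ell\le\ddot\ell$. So this second derivative lies between $w(\ell)\ddot\ell/L$ and $Lw(\ell)\ddot\ell$. The remaining part of $f''$ is $\lambda\tr(M^{-1}H^2e^{tH})\ge0$. Hence $f$ is convex.

If $|t|\,\|H\|_\op\le1/L$, then $\ell$, $\ddot\ell$ and $\tr(M^{-1}H^2e^{tH})$ are each within a factor $e^{1/L}$ of their values at $0$. Since $|q-1|\le L-1$, the weight $w(\ell)$ is within a factor $e^{(L-1)/L}$ of $w_u$. Finally $\ddot\ell(0)=x_u^\top H^2x_u$, and summing over users gives the bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:time}}

By~\eqref{eq:psi} we have $w\le L\psi'$, so $\Psi\le L\psi$ and $F(\lambda I)\le3sL\eta$.

Let $G=G(M)$. One iteration replaces $M$ by $M_t$, with $H=-G/\|G\|_F$ and $t=\eta/(2eL)$. Here $\tr(H^2\widetilde W)\le1+\|G\|_F$ and $\|G\|_F>\eta$. By Lemma~\ref{lem:curv},
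\[
f(0)-f(t)\ge t\Big(\|G\|_F-\frac\eta4(1+\|G\|_F)\Big)\ge\frac{t\eta}{2}=\frac{\eta^2}{4eL}.
\]
As $F\ge0$, there are $O(sL^2/\eta)$ iterations.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}

\paragraph{The matrix.} With $H$ as in the lemma, $M_0=M$ and $M_1=M'$. Let $h=\|H\|_F$. Let $f$ and $\tilde f$ be the potentials of the two datasets along this curve. Since both matrices are balanced, Lemma~\ref{lem:curv} gives $|f'(0)|\le\eta h$ and $|\tilde f'(1)|\le\eta h$.

The difference $f-\tilde f$ consists of two terms of the form $\pm\Psi(\ell(t))$. As $|\dot\ell|\le h\ell$, each has derivative at most $h\psi(\ell)\le3\eta h$ in absolute value at $t=1$, by~\eqref{eq:cap}. Thus
\[
f'(1)-f'(0)\le8\eta h .
\]
On the other hand, $\widetilde W\succeq I/2$ and $f$ is convex. Integrating the lower bound on $f''$ gives
\[
f'(1)-f'(0)\ge\min\Big(1,\frac1{Lh}\Big)\frac{h^2}{2eL}.
\]
If $Lh>1$, these two bounds give $\eta\ge1/(16eL^2)$, which contradicts~\eqref{eq:params}. So $Lh\le1$, and then $h\le16eL\eta\le44L\eta$.

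\paragraph{The load.} For a user $u$ common to both datasets, let $\ell_u'=y_u^\top M'^{-1}y_u=x_u^\top e^Hx_u$. This is within a factor $e^h$ of $\ell_u$, so $\psi(\ell_u')\le e^{Lh}\psi(\ell_u)$. The replaced user adds at most $3\eta$. Hence
\[
1+\kappa'\le e^{Lh+3\eta}(1+\kappa)\le e^{47c_0\eps}(1+\kappa).
\]

\paragraph{The clipped sum.} Since $\min(1,1/\ell)\sqrt\ell\le1$, the two versions of the replaced user contribute at most $1+e^{h/2}\le3$ to $\|M^{-1/2}(\mu-\mu')\|_2$.

For a common user, let $z_u=\min(1,1/\ell_u)-\min(1,1/\ell'_u)$. If $z_u\ne0$, then $\max(\ell_u,\ell_u')>1$, so both are at least $e^{-1/L}$. For such a user, $\psi(\ell_u)\ge\eta/6$ and $\ell_u/\ell_u'^2\le e^{2/L}\le2$. By Cauchy--Schwarz,
\[
(\ell_u'-\ell_u)^2\le\ell_u\,x_u^\top(e^H-I)^2x_u\le4\ell_u\,x_u^\top H^2x_u .
\]
Now use $|z_u|\le|\ell_u'-\ell_u|/(\ell_u\ell_u')$ and $1/w_u=w_u\ell_u^2/\psi(\ell_u)^2$ to get
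\[
\frac{z_u^2}{w_u}\le\frac{4\ell_u}{\ell_u'^2\,\psi(\ell_u)^2}\,w_u\,x_u^\top H^2x_u\le\frac{288}{\eta^2}\,w_u\,x_u^\top H^2x_u .
\]
We have $\sum_uw_ux_ux_u^\top\preceq\widetilde W\preceq2I$. Applying this twice,
\[
\Big\|\sum_uz_ux_u\Big\|_2^2\le2\sum_u\frac{z_u^2}{w_u}\le\frac{1152\,h^2}{\eta^2}.
\]
The total is at most $3+34h/\eta\le1500L$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Privacy.} Take adjacent datasets and keep the notation above. Write $Z=\mu+\tau M^{1/2}g$, $v=M^{-1/2}(\mu-\mu')/\tau$ and $E=e^H-I$. The logarithm of the ratio of the two output densities at $Z$ is
\[
\tfrac12\big(g^\top Eg-\tr E\big)+\tfrac12\tr(E-H)+v^\top e^Hg+\tfrac12v^\top e^Hv .
\]
Here $\|E\|_F\le2h$ and $\tr(E-H)\le h^2$. The Hanson--Wright inequality~\cite{RV} states that
\[
g^\top Eg-\tr E\le C\big(\|E\|_F\sqrt L+\|E\|_\op L\big)
\]
except with probability $2e^{-L}$. Also $v^\top e^Hg\le e\|v\|_2\sqrt{2L}$ except with probability $e^{-L}$. So, except with probability $\delta$, the log ratio is at most $C(hL+\|v\|_2\sqrt L+\|v\|_2^2)$.

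Lemma~\ref{lem:stable} gives $hL\le44c_0\eps$ and $\|v\|_2\sqrt L\le1500c_0\eps$. The bound is therefore at most $\eps/2$ when $c_0$ is small enough. This proves (a).

\paragraph{Total weight.} If $\ell_u\ge1/2$, then $w_u\le2\psi(\ell_u)$. Otherwise $w_u\le2^{1-L}\le1/s$. Also, every clipped user has $\psi(\ell_u)\ge\eta/2$. Hence
\begin{equation}\label{eq:weight}
\sum_uw_u\le2\kappa+1,\qquad |\{u:\ell_u>1\}|\le2\kappa/\eta .
\end{equation}

\paragraph{Accuracy.} By~\eqref{eq:weight}, $\|\mu-\sum_uy_u\|\le2R\kappa/\eta$. It remains to bound the noise.

Let $Y$ be the matrix with columns $\sqrt{w_u}\,y_u$, so that $W(M)=\lambda I+YY^\top$. Let $J$ be the orthogonal projection of $\RR^s$ onto the span of the right singular vectors of $Y$ with singular value above $\sqrt\lambda$. By~\eqref{eq:sandwich},
\[
\operatorname{rank}J\le2\tr\big(YY^\top W(M)^{-1}\big)\le4\tr(YY^\top M^{-1})=4\kappa,
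\qquad M\preceq4\lambda I+2YJY^\top .
\]
For a standard Gaussian vector $g'\in\RR^s$, the triangle inequality and Cauchy--Schwarz give
\[
\EE\|YJg'\|\le R\,\EE\sum_u\sqrt{w_u}\,|(Jg')_u|\le R\sqrt{(2\kappa+1)\cdot4\kappa}.
\]
By Jensen's inequality, the expected seminorm of a centered Gaussian vector is monotone in its covariance. So $\EE\|M^{1/2}g\|\le2\gamma\sqrt\lambda+R(4\kappa+1)$. Since $1/\eta$ and $\tau$ are $O(L^2/\eps)$, this proves (b).

\paragraph{The load.} Let $A=\sum w_uy_uy_u^\top$, summed over the users within $\xi$ of the subspace. Its eigenvalues after the first $K$ sum to at most its trace on the orthogonal complement of the subspace. That trace is at most $\xi^2\sum_uw_u$. Since $M\succeq(\lambda I+A)/2$, these users contribute
\[
\tr(AM^{-1})\le2\tr\big(A(\lambda I+A)^{-1}\big)\le2K+\frac{2\xi^2}{\lambda}(2\kappa+1)\le2K+\frac\kappa2+\frac14
\]
to $\kappa$. The other users contribute at most $3\eta t$, by~\eqref{eq:cap}. Rearranging proves (c).\qed

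\subsection{Proof of Theorem~\ref{thm:sum}}

Every $\lambda\in\Lambda$ is at least $2/(1+\gamma)^2$, so~\eqref{eq:params} holds at all scales. Also $|\Lambda|\le L$.

By Lemma~\ref{lem:stable}, replacing a user changes each $r_\lambda$ by a factor of at most $e^{47c_0\eps}$. The choice of $\lambda$ is therefore $(\eps/2,0)$-DP. Composing it with Theorem~\ref{thm:fixed}(a) gives $(\eps,\delta)$-DP.

By Theorem~\ref{thm:fixed}(b), the expected error is $O(L^2\,\EE r_\lambda/\eps)$. Moreover
\[
\EE r_\lambda=\frac{|\Lambda|}{\sum_\lambda1/r_\lambda}\le L\min_\lambda r_\lambda .
\]
We may assume $\xi\le1$. The smallest $\lambda\in\Lambda$ with $\lambda\ge8\xi^2$ satisfies $\gamma\sqrt\lambda\le6\gamma\xi+3$. For this $\lambda$, Theorem~\ref{thm:fixed}(c) gives $r_\lambda=O(1+K+\gamma\xi+\eta t)$. Substituting $\eta=c_0\eps/L^2$ finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:adapt} and of the upper bound in Theorem~\ref{thm:main}}

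Let $y_u$ be the empirical distribution of user $u$, and let $\bar y=\frac1s\sum_uy_u$. We first bound the error of $\bar y$.

\begin{lemma}\label{lem:stat}
For a population with profile $\sigma$, $\ \EE\|\bar y-\bar p\|_1\le\sqrt{k/sm}+2\sqrt{D_2/s}$.
\end{lemma}

\begin{proof}
Given $P_1,\dots,P_s$, the vector $\bar y$ has mean $\frac1s\sum_uP_u$ and total variance at most $1/sm$. This gives the first term. For the second, it suffices to show that $\sum_i\sqrt{\operatorname{Var}P(i)}\le2\sqrt{D_2}$ for $P\sim\Pi$.

If $\beta<1$, this sum is at most $\sqrt k\,\sigma_0=\sqrt{D_2}$ by Cauchy--Schwarz. So let $\beta=1$, in which case $D_2\ge1$, and let $j$ attain $D_2$. Write $P=v+z$, where $v$ lies in a fixed linear subspace of dimension at most $j+1$ and $\|z\|_2\le\sigma_j$.

View the coordinates of $v$ as elements of $L^2(\Pi)$. They span a space $V$ of dimension at most $j+1$. Let $(\phi_l)$ be an orthonormal basis of $V$, and let $\Phi=(\sum_l\phi_l^2)^{1/2}$. Every unit vector of $V$ is bounded pointwise by $\Phi$. Since $P(i)\ge0$, the projection of $P(i)$ onto $V$ has norm at most $\EE[P(i)\Phi]$. The distance from $P(i)$ to $V$ is at most $(\EE z_i^2)^{1/2}$. Summing over $i$,
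\[
\sum_i\sqrt{\EE P(i)^2}\le\EE\Phi+\sqrt k\,\sigma_j\le\sqrt{j+1}+\sqrt k\,\sigma_j\le2\sqrt{D_2}.\qedhere
\]
\end{proof}

It remains to approximate $\bar y$ privately. Projecting an estimate onto $\Delta_k$ in $\ell_1$ at most doubles its error, and makes the error at most $2$. We show that the expected error is $O(\alpha)$, which suffices after rescaling $\alpha$. Let $j$ attain $D_1$.

\paragraph{The case $\beta=1$.} Run Algorithm~\ref{alg:adapt} with the $\ell_1$ norm, for which $\gamma\le k$. Take $K=j+1$ and $\xi=\sigma_j+(1+\sqrt L)/\sqrt m$. By~\eqref{eq:conc}, the expected number of users farther than $\xi$ from the corresponding subspace is at most $se^{-L}\le1$. Theorem~\ref{thm:sum} gives
\[
\EE\|Z/s-\bar y\|_1\le\frac{CL^{7/2}}{s\eps}\Big(D_1+\frac{k}{\sqrt m}\Big).
\]
Together with Lemma~\ref{lem:stat}, this is the claimed bound. The algorithm does not use $\sigma$, which proves Corollary~\ref{cor:adapt}.

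\paragraph{The case $\beta<1$.} Set
\[
\zeta=\frac{1+\sqrt{\log(s/\alpha)}}{\sqrt m},\qquad \xi=\min\Big(1,\ \sigma_j+\zeta+\frac\alpha k\Big),\qquad \lambda=8\xi^2,\qquad L=\Big\lceil2\log\frac{4sk}{\alpha\delta}\Big\rceil .
\]
Run Algorithm~\ref{alg:ell} on the vectors $(y_u,1)/\sqrt2\in\RR^{k+1}$. Write $\sqrt2\,Z=(\hat v,\hat s)$. Output the projection of $\hat v/\hat s$ onto $\Delta_k$, or a fixed distribution if $\hat s\le0$.

By~\eqref{eq:conc}, except with probability $\alpha$, we have $\|y_u-P_u\|_2\le\zeta$ for all $u$. Fix such a dataset. The lifted vectors are within $\xi$ of a linear subspace of dimension at most $j+1$. So $\kappa=O(j+1)$ by Theorem~\ref{thm:fixed}(c).

By~\eqref{eq:sandwich} and~\eqref{eq:weight}, $\hat s$ is Gaussian with mean at least $s-2\kappa/\eta$ and variance $O(\tau^2(j+1))$. Suppose $s\ge CL^2D_1/\alpha\eps$. Then $s\ge CL^2(j+1)/\eps$, so $\hat s\ge s/2$ except with probability $e^{-L}\le\alpha$.

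Now apply Theorem~\ref{thm:fixed}(b) with the seminorm $\|(v,a)\|=\|v-a\bar y\|_1$. It vanishes on the sum of the lifted vectors. It has $\gamma\le k+1$ and
\[
R\le\max_u\|y_u-\bar y\|_1\le2\beta+2\sqrt k\,\zeta .
\]
Comparing $j$ with $0$ in the definition of $D_1$ gives $(\alpha+\beta)j\le k\sigma_0=\beta\sqrt k$, so $j\le\sqrt k$. Hence $R(1+\kappa)+\gamma\sqrt\lambda=O(D_1+k\zeta)$, and
\[
\EE\Big[\|\hat v/\hat s-\bar y\|_1\,\mathbf 1\{\hat s\ge s/2\}\Big]\le\frac2s\,\EE\|\hat v-\hat s\bar y\|_1\le\frac{CL^2(D_1+k\zeta)}{s\eps}.
\]
The two failure events add $O(\alpha)$ to the expected error. Lemma~\ref{lem:stat} completes the proof of Theorem~\ref{thm:main}.\qed

\section{Extensions}\label{app:ext}

The mechanism can also average gradients. Let the loss $f(x,z)$ be convex and $1$-Lipschitz in $x$ on the unit ball of $\RR^d$. User $u$ holds $m$ i.i.d.\ samples from a distribution $P_u$ on an arbitrary domain, independently of the other users. The empirical risk is the average loss over all $sm$ samples.

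\begin{theorem}
Suppose $P_1,\dots,P_s$ lie in an unknown $K$-dimensional linear space of measures. For $\alpha\in(0,1)$, a polynomial-time $(\eps,\delta)$-DP algorithm has expected excess empirical risk $O(\alpha)$ with
\[
s=O\Big(\Big(\frac{\sqrt d}{\sqrt m\,\alpha\eps}+\frac{K}{\alpha^2\eps}\Big)\cdot\operatorname{polylog}\frac{dK}{\alpha\eps\delta}\Big).
\]
\end{theorem}

The dimension again appears only together with the factor $1/\sqrt m$. We do not claim that the second term is optimal.

\begin{proof}
Let $N=\lceil\alpha^{-2}\rceil$. By decreasing $\delta$, we may assume $\delta\le\alpha/(4sN)$. Put
\[
\xi=\min\Big(1,\ \frac{1+2\sqrt{\log(1/\delta)}}{\sqrt m}+\frac1{\sqrt d}\Big),\qquad\lambda=8\xi^2 .
\]
Run $N$ steps of projected subgradient descent and return the average iterate. At each step, let $y_u$ be the average subgradient of user $u$, and use the direction $Z/s$ from Algorithm~\ref{alg:ell}. Each call has privacy parameters $c\eps/\sqrt{N\log(2/\delta)}$ and $\delta/2N$. By advanced composition~\cite{DRV}, the whole sequence of iterates is $(\eps,\delta)$-DP.

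At any point $x$, the expected subgradient under $P_u$ is linear in $P_u$. These expectations therefore lie in a subspace of dimension at most $K$. For fixed $x$, McDiarmid's inequality shows that $y_u$ is farther than $\xi$ from that subspace with probability at most $\delta$.

If the algorithm were run with fresh samples in place of those of user $u$, the iterates would be independent of that user's samples. By privacy, the probability of such a deviation at an actual iterate is thus at most $e^\eps\delta+\delta\le4\delta$. So, except with probability $\alpha$, no user deviates at any step.

Consider a modified run that switches to exact subgradients at the first step with a deviation. It differs from the real run with probability at most $\alpha$, and the excess risk is always at most $2$. It is therefore enough to analyze the modified run. In each of its noisy steps, $\kappa=O(K)$ by Theorem~\ref{thm:fixed}(c). By~\eqref{eq:sandwich} and~\eqref{eq:weight}, up to logarithmic factors the direction has
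\[
\text{bias at most }\ \frac{2\kappa}{\eta s}\lesssim\frac{K\sqrt N}{s\eps}=:B,\qquad
\text{variance at most }\ \frac{\tau^2\tr M}{s^2}\lesssim\frac{N(d/m+K)}{s^2\eps^2}=:V.
\]
Its conditional mean has norm at most $1$. With step size $2/\sqrt{N(1+V)}$, the standard bound for projected subgradient descent gives expected excess risk of order $\sqrt{(1+V)/N}+B$, where $B$ and $V$ now include their logarithmic factors. This is $O(\alpha)$ for the stated $s$.
\end{proof}

\end{document}
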